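# Worst-case regret and ensemble equivalence of e-values for maximum entropy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An e-variable for a microcanonical (hard-constraint) null is also valid for the canonical (soft-constraint) null, and it is much easier to compute. We ask how much is lost, in worst-case regret, by using only such e-variables. Consider nested maximum entropy models with $d_0<d_1$ constraints and $m$ observations. We show that the minimax regret is $\lambda_{\rm can}\log m$ over all e-variables and $\lambda_{\rm mic}\log m$ over microcanonical ones, up to $O(\log\log m)$. The exponents are explicit rational numbers, determined by the low-temperature states of the alternative. This holds on the whole parameter space if the null consists of independent binary groups, and for an arbitrary null if the nuisance parameters alone are kept away from the boundary. Both exponents can far exceed the parameter count $(d_1-d_0)/2$, and they agree only if both equal it. Testing a single Curie–Weiss coupling among $N$ spins has exponents $N/4$ and $(N-1)/2$, instead of $1/2$. The $2\times2$ table is a borderline case: in both ensembles its minimax regret is $\frac12\log m+\log\log m-\log(2e\sqrt\pi)+o(1)$.

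## I. Introduction

E-values are measures of evidence that keep their Type I error guarantee when the results of successive experiments are multiplied [2]. Giuffrida, Garlaschelli and Grünwald [1] constructed growth-rate optimal (GRO) e-variables for tests between maximum entropy models (MEMs). They found that the microcanonical GRO e-variable has a closed form and remains valid for the canonical test. They proposed it as a substitute for the canonical GRO e-variable, which is usually out of reach.

When the alternative is composite, an e-variable is judged by its *regret*: the expected log-evidence that it loses against an e-variable tailored to the true alternative [2]. In [1], under a convergence assumption, both GRO e-variables are found to have regret $\frac{d_1-d_0}{2}\log m+O(1)$ on compact sets of interior parameters. Such sets impose a bound on the effect being tested.

Here we remove that bound and ask a question of ensemble equivalence. *Is the best worst-case regret among microcanonical e-variables the same as the best among all e-variables?*

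Earlier work suggests that it is, and that both are given by the parameter count. Hao and Grünwald [3] show, for families with a common sufficient statistic, that conditional and mixture-based GRO e-variables differ in e-power by $o(1)$ at each fixed alternative. Wang et al. [4] compare conditional and unconditional e-variables for $2\times2$ tables, where an unknown fixed odds ratio costs $\frac12\log m+O(1)$. In universal coding, the redundancy formula of Clarke and Barron [5] survives the inclusion of the boundary of the simplex [6]. Explicit minimax-regret e-variables are known for a single bounded observation [7]. We know of no work that determines the minimax regret for nested MEMs with unbounded effects, or that compares the two classes under this criterion.

We determine the leading term of both minimax regrets, and find that the answer is in general negative. Ensemble equivalence is known to fail when the number of constraints is extensive [8]. For minimax testing it fails with a fixed number of constraints, even if only one is being tested.

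Section II defines the two minimax problems. Section III gives their solution and a criterion for equivalence. Section IV treats contingency tables, spin systems and networks. The proofs are in the Supplementary Materials.

## II. E-variables and minimax regret

Let $\mathcal X$ be a finite set of configurations. The null constrains a statistic $\mathbf c_0:\mathcal X\to\mathbb Z^{d_0}$. The alternative constrains $\mathbf c_1=(\mathbf c_0,\mathbf c'):\mathcal X\to\mathbb Z^{d_1}$, where $1\le d_0<d_1$ and the values of $\mathbf c_1$ affinely span $\mathbb R^{d_1}$. We write $\mathbf c_0=\Pi\mathbf c_1$. The canonical alternative consists of the distributions
$$P_\theta(x)\propto e^{-\theta\cdot\mathbf c_1(x)},\qquad\theta\in\mathbb R^{d_1},$$
and the canonical null is defined likewise from $\mathbf c_0$.

The mean-value space $\mathtt M_j$ is the interior of the convex hull of $\mathbf c_j(\mathcal X)$. We denote by $P_{j,\mu}$ the member of model $j$ with mean $\mu$. This parametrization extends continuously to the closed polytope $\overline{\mathtt M}_j$ [9].

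The data $y=(x_1,\dots,x_m)$ are i.i.d., with sufficient statistics $s_j=\sum_i\mathbf c_j(x_i)$. A distribution and its $m$-fold product share the same symbol. The maximized likelihood is $\hat P_j(y)=P_{j,s_j/m}(y)$, and $\Omega_j(s)$ is the number of samples with $s_j=s$.

There are two classes of e-variables $E\ge0$:

- **Canonical** ($\mathcal E_{\rm can}$): $E$ has expectation at most one under every $P_{0,\nu}$.
- **Microcanonical** ($\mathcal E_{\rm mic}$): $E$ has average at most one on every set $\{y:s_0=s\}$.

As shown in [1], $\mathcal E_{\rm mic}\subseteq\mathcal E_{\rm can}$. Following [1, 2], put
$$\mathrm{GRO}(\theta)=\max_{E\in\mathcal E_{\rm can}}\mathbb E_\theta[\log E],\qquad \mathrm{REG}(\theta;E)=\mathrm{GRO}(\theta)-\mathbb E_\theta[\log E].$$
For $\bullet\in\{{\rm can},{\rm mic}\}$, the minimax regret is
$$R_\bullet(m)=\inf_{E\in\mathcal E_\bullet}\ \sup_{\theta\in\Theta}\mathrm{REG}(\theta;E).\tag{1}$$

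We consider two settings.

- **Setting F (full parameter space).** Here $\mathcal X=\{0,1\}^n$. The bits are split into groups of sizes $n_1,\dots,n_{d_0}$, and $\mathbf c_0$ counts the ones in each group. The statistic $\mathbf c'$ is arbitrary, and $\Theta=\mathbb R^{d_1}$. This covers the contingency table, Erdős–Rényi and block-model tests of [1].
- **Setting I (interior nuisance parameters).** Both models are arbitrary, and $\Theta=\{\theta:\mathbb E_\theta[\mathbf c_0]\in K\}$ for a compact convex set $K\subset\mathtt M_0$. We take $K$ large enough that its interior contains all the barycenters $|U|^{-1}\sum_{x\in U}\mathbf c_0(x)$, $U\subseteq\mathcal X$, that lie in $\mathtt M_0$.

In both settings the effect is unbounded, and e-variables must be valid for the entire null.

We will use two e-variables from [1]. Let $\bar P_1=\hat P_1/\kappa_m$ be the normalized maximum likelihood (NML) distribution, and let $W$ be the law of $s_0$ under it. Then
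$$S_{\rm mic}=\frac{\bar P_1(y)\,\Omega_0(s_0)}{W(s_0)},\qquad S_{\rm can}=\frac{\bar P_1(y)}{P_0^{w^*}(y)}.\tag{2}$$
Here $P_0^w=\int P_{0,\nu}\,dw(\nu)$, and $w^*$ minimizes $D_{\rm KL}(\bar P_1\Vert P_0^w)$ over priors on $\overline{\mathtt M}_0$. We have $S_{\rm mic}\in\mathcal E_{\rm mic}$ by [1], and $S_{\rm can}\in\mathcal E_{\rm can}$ by [2, Theorem 1].

## III. Application to maximum entropy models

The worst alternatives turn out to have an inverse temperature of order $\log m$. We first describe them and define the exponents. The counting arguments in subsections A and B only motivate the definitions; the results are stated in subsection C. Stratified tables serve as a running example.

**Definition 1.** An *energy* is a function $h(x)=\eta\cdot\mathbf c_1(x)-\min_{x'}\eta\cdot\mathbf c_1(x')$, with $\eta\in\mathbb R^{d_1}$. Its zeros are the *ground states*. In Setting F every energy is *admissible*. In Setting I an energy is admissible if $\mathbf c_0$ does not map its ground states into a proper face of $\overline{\mathtt M}_0$.

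At $\theta=\eta\log m$, a configuration $x$ occurs about $m^{1-h(x)}$ times in the sample. For $\tau>0$, let $U_\tau=\{x:h(x)<\tau\}$ and define:

- $L_j(\tau)$, the span of the differences $\mathbf c_j(x)-\mathbf c_j(x')$ with $x,x'\in U_\tau$;
- $\bar L(\tau)$, the linear space parallel to the smallest face of $\overline{\mathtt M}_0$ that contains $\mathbf c_0(U_\tau)$.

We put $\bar L(\tau)=\{0\}$ for $\tau\le0$, and denote the dimensions of these spaces by $\ell_j(\tau)$ and $\bar\ell(\tau)$. Thus $L_0$ records the directions in which $s_0$ fluctuates under the alternative. The larger space $\bar L$ records those in which it fluctuates under the null with the same mean.

### A. Microcanonical test

Let $\theta$ vary within a bounded distance of $\eta\log m$. With all integrals taken over $[0,1]$, this produces about $m^{\frac12\int\ell_1}$ distinguishable alternatives, spread over about $m^{\int\ell_0}$ values of $s_0$. The null fluctuates over about $m^{\frac12\int\bar\ell}$ values of $s_0$.

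The regret should be the logarithm of this last number times the number of alternatives per value of $s_0$. This suggests defining
$$\lambda_{\rm mic}(h)=\int_0^1\Big[\tfrac12\ell_1(\tau)+\tfrac12\bar\ell(\tau)-\ell_0(\tau)\Big]d\tau.\tag{3}$$

**Example A.** Consider $N$ strata, each with two groups $a,b$ of $m$ binary outcomes. The null constrains the total $x_{ia}+x_{ib}$ in each stratum $i$. The alternative adds the single constraint $\sum_ix_{ia}$, which amounts to a common odds ratio. Take $h=\sum_i(1-x_{ia}+x_{ib})$. For $\tau<1$, the set $U_\tau$ is a single configuration, mapped to the center of $\mathtt M_0$. Hence $\ell_0=\ell_1=0$, $\bar\ell=N$ and $\lambda_{\rm mic}(h)=N/2$.

### B. Canonical test

A canonical e-variable is constrained only after averaging over the null fluctuations of $s_0$. In a direction that enters $\bar L$ at level $\sigma$, these have size $m^{(1-\sigma)/2}$, which equals $m^{1-\tau}$ for $\sigma=2\tau-1$. Averaging the number of alternatives over these fluctuations leads to
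$$\lambda_{\rm can}(h)=\int_0^1\Big[\tfrac12\ell_1(\tau)+\tfrac12\bar\ell(\tau)-\dim\big(L_0(\tau)+\bar L(2\tau-1)\big)\Big]d\tau.\tag{4}$$

**Example B (continued from Example A).** For the energy $h/2$, the integrand in (4) is $N/2$ when $\tau<1/2$. When $\tau>1/2$, every single-bit flip of the ground state belongs to $U_\tau$, and the integrand is $1/2$. Hence $\lambda_{\rm can}(h/2)=(N+1)/4$.

### C. Asymptotic regret and ensemble equivalence

Let $\lambda_\bullet$ be the supremum of $\lambda_\bullet(h)$ over admissible energies.

**Theorem 1.** *In either setting, and for $\bullet\in\{{\rm can},{\rm mic}\}$, the supremum $\lambda_\bullet$ is attained and is rational. There is a constant $C$ such that, for all large $m$,*
$$\lambda_\bullet\log m-C\ \le\ R_\bullet(m)\ \le\ \sup_{\theta\in\Theta}\mathrm{REG}(\theta;S_\bullet)\ \le\ \lambda_\bullet\log m+C\log\log m.$$

In words, each e-variable in (2) is minimax to leading order within its own class. The exponents can be computed by finitely many linear programs. The next result compares them with each other and with the parameter count $\lambda_0=(d_1-d_0)/2$.

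**Theorem 2.**

1. *In either setting, $\lambda_0\le\lambda_{\rm can}\le\lambda_{\rm mic}\le\lambda_0+d_0/2$ and $\lambda_{\rm can}\le\lambda_0+d_0/4$.*
2. *In either setting, $\lambda_{\rm can}=\lambda_{\rm mic}$ if and only if $\lambda_{\rm mic}=\lambda_0$.*
3. *In Setting I,*
$$\lambda_{\rm can}\le\tfrac12(\lambda_0+\lambda_{\rm mic}).\tag{5}$$
*If the alternative is saturated, that is $d_1=|\mathcal X|-1$, then (5) is an equality and*
$$\lambda_{\rm mic}=\max_U\Big[\tfrac12(|U|-1+d_0)-\dim\operatorname{aff}\mathbf c_0(U)\Big],\tag{6}$$
*where $U$ ranges over the subsets of $\mathcal X$ that $\mathbf c_0$ does not map into a proper face.*

The two ensembles are therefore equivalent to leading order exactly when parameter counting is correct for both. Otherwise, every microcanonical e-variable falls short of $S_{\rm can}$ in e-power, at some alternative, by at least $(\lambda_{\rm mic}-\lambda_{\rm can}-o(1))\log m$.

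For goodness-of-fit tests, (6) makes the criterion combinatorial. Equivalence holds if and only if
$$|\mathcal X\setminus U|\ge2\operatorname{codim}\operatorname{aff}\mathbf c_0(U)$$
for all the sets $U$ in (6). This is Edmonds' condition for a matroid to have two disjoint bases [10], restricted to those sets.

**Example C (continued from Examples A and B).** The two energies above are optimal in both settings (section S4). Testing a common odds ratio in $N$ strata thus has
$$\lambda_0=\tfrac12,\qquad\lambda_{\rm can}=\tfrac{N+1}4,\qquad\lambda_{\rm mic}=\tfrac N2.$$
Two strata are enough to separate all three numbers.

*Why two settings?* Theorem 1 cannot hold for an arbitrary null on the full parameter space. Take $\mathcal X=\{0,2,q\}$ with $q\ge3$ odd, $\mathbf c_0(x)=x$, and the saturated alternative. Under the null $P(x)\propto z^x$, the event $\{s_0=q\}$ has probability at most $mz^q(1+z^2)^{-m}\le C_qm^{1-q/2}$.

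Any microcanonical e-variable can therefore be multiplied by $\frac12+\frac{m^{q/2-1}}{2C_q}\mathbf 1\{s_0=q\}$ and remain canonical. If $P(q)=1/m$ and $P(2)=1/m^2$, the event has probability tending to $1/e$. So on the full space
$$R_{\rm mic}(m)\ge\big(\tfrac{q-2}{2e}-o(1)\big)\log m,$$
with a coefficient that is arbitrarily large although $d_1=2$.

## IV. Application to contingency tables and related models

### A. $2\times2$ and $2\times k$ contingency tables

Consider $k$ groups of $m$ binary outcomes. The null constrains the total number of ones, and the alternative constrains the number in each group. We take the supremum in (1) over all $(p_1,\dots,p_k)\in(0,1)^k$.

For $k=2$ this is Example C with $N=1$. The three exponents coincide, but a continuum of energies attains them, and this produces a further term.

**Theorem 3.** *For the $2\times2$ table, both $R_{\rm can}(m)$ and $R_{\rm mic}(m)$ equal*
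$$\tfrac12\log m+\log\log m-\log(2e\sqrt\pi)+o(1).$$
*For each $k\ge3$, both equal $\frac{k-1}2\log m+O(1)$. For every $k\ge2$, the e-variable $S_{\rm mic}$ is minimax up to $O(1)$.*

The remainder in Theorem 1 therefore cannot be improved in general. This iterated logarithm arises at a fixed sample size, unlike the one caused by anytime validity in [11].

The theorem also bears on the choice of prior. From simulations at interior parameters, [1] concludes that Beta$(\gamma,\gamma)$ priors with $\gamma<1$, including Jeffreys' prior, are suboptimal for the $2\times2$ table. On the full square, Jeffreys' prior does better than every larger $\gamma$ (section S5):

- For $\gamma=1/2$, the microcanonical GRO e-variable is minimax up to $O(1)$. The fitted slopes above $1/2$ reported in [1] for this prior therefore cannot persist as $m\to\infty$.
- For $\gamma>1/2$, its worst-case regret is at least $(2\gamma-\frac12)\log m-O(1)$.

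### B. Connection to spin systems and networks

In each of the following tests the alternative adds one constraint, so $\lambda_0=1/2$. The computations are in section S4.

| Null | Added constraint | Setting | $\lambda_{\rm can}$ | $\lambda_{\rm mic}$ |
|---|---|---|---|---|
| $N\ge2$ independent spins in local fields | Curie–Weiss coupling | F and I | $N/4$ | $(N-1)/2$ |
| $N\ge2$ spins, all interactions of order below $N$ | $N$-body interaction | I | $2^{N-3}$ | $2^{N-2}-\frac12$ |
| Directed configuration model, $N\ge3$ nodes | Reciprocated pairs [12] | I | at least $(N+1)/4$ | at least $N/2$ |

By Theorem 2, the ensembles are inequivalent in all three cases when $N\ge3$. The cause is the same each time. The alternative has an ordered phase: aligned spins, fixed parity, or tournaments. In that phase many of the null's constraints stop fluctuating, while their mean values remain those of the uniform distribution.

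## V. Conclusion

The worst-case regret of a test between MEMs is governed by the low-temperature states of the alternative. It can grow with the number of constraints that the two models share. The microcanonical approximation of [1], with the NML numerator, is minimax up to a constant for balanced $2\times k$ tables. Whenever its exponent exceeds the parameter count, the canonical GRO e-variable has a strictly smaller exponent than any microcanonical e-variable.

The alternatives responsible have effects of order $\log m$, so these results are compatible with asymptotic equivalence at each fixed alternative. We have kept the number of constraints fixed, and we have determined the $\log\log m$ term only for balanced $2\times k$ tables. The general coefficient of that term remains open, as does the regime in which $d_0$ grows with $m$.

## References

[1] F. Giuffrida, D. Garlaschelli, P. Grünwald, Testing maximum entropy models with e-values, arXiv:2509.01064.

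[2] P. Grünwald, R. de Heide, W. Koolen, Safe testing, *J. R. Stat. Soc. B* 86, 1091 (2024).

[3] Y. Hao, P. Grünwald, E-values for exponential families: the general case, arXiv:2409.11134.

[4] Y. Wang, S. Arnold, F. Giuffrida, P. Grünwald, T. Dickhaus, E-values for contingency tables revisited, arXiv:2612.04056.

[5] B. Clarke, A. Barron, Jeffreys' prior is asymptotically least favorable under entropy risk, *J. Stat. Plan. Inference* 41, 37 (1994).

[6] Q. Xie, A. Barron, Minimax redundancy for the class of memoryless sources, *IEEE Trans. Inf. Theory* 43, 646 (1997).

[7] S. Arnold, E. Clerico, Optimal e-values for testing the mean of a bounded random variable against a composite alternative, arXiv:2601.11347.

[8] T. Squartini, J. de Mol, F. den Hollander, D. Garlaschelli, Breaking of ensemble equivalence in networks, *Phys. Rev. Lett.* 115, 268701 (2015).

[9] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory* (Wiley, 1978).

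[10] J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, *J. Res. Natl. Bur. Stand.* 69B, 73 (1965).

[11] A. Corenflos, An iterated-logarithm price of anytime validity for log-optimal e-processes, arXiv:2611.11874.

[12] P. Holland, S. Leinhardt, An exponential family of probability distributions for directed graphs, *J. Am. Stat. Assoc.* 76, 33 (1981).

[13] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112, 189 (1989).

[14] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Natl. Bur. Stand.* 49, 263 (1952).

[15] L. Wasserman, A. Ramdas, S. Balakrishnan, Universal inference, *Proc. Natl. Acad. Sci.* 117, 16880 (2020).

[16] R. Turner, A. Ly, P. Grünwald, Generic e-variables for exact sequential $k$-sample tests that allow for optional stopping, arXiv:2106.02693.

---

# Supplementary Materials

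Throughout, $m$ is large, and the positive constants $c,C$ depend only on the models and on $K$. The symbol $\asymp$ means equality up to such constants, in the positive semidefinite order for matrices. We abbreviate
$$D(\nu'\Vert\nu)=D_{\rm KL}(P_{0,\nu'}\Vert P_{0,\nu}),\qquad H^2(\nu',\nu)=\sum_x\Big(\sqrt{P_{0,\nu'}(x)}-\sqrt{P_{0,\nu}(x)}\Big)^2,$$
both for a single observation. We use the inequalities $H^2\le D\le\chi^2$ and the standard identity
$$P_{0,\nu}(y)=\hat P_0(y)\,e^{-mD(s_0/m\Vert\nu)}.\tag{S1}$$
Let $A_j(s)$ be the probability of $\{s_j=s\}$ under $P_{j,s/m}$, so that $A_j(s_j)=\Omega_j(s_j)\hat P_j(y)$.

In Setting I, fix $\delta>0$ such that the closed $2\delta$-neighbourhood $K'$ of $K$ lies in $\mathtt M_0$. Call a realizable value $s$ of $s_0$ *regular* if $s/m$ is within $\delta$ of $K$. In Setting F, put $K'=\overline{\mathtt M}_0$ and call every realizable value regular.

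## S1. Local estimates

Fix $\theta$. Write $p_x=P_\theta(x)$, $\mu=\mathbb E_\theta[\mathbf c_1]$, $\nu=\Pi\mu$ and $\Sigma_j=\operatorname{Cov}_\theta(\mathbf c_j)$. Let $\Gamma$ be the covariance of $\mathbf c_0$ under $P_{0,\nu}$.

Choose a most probable configuration $x_0$, and put $a_j(x)=\mathbf c_j(x)-\mathbf c_j(x_0)$ and $v_x=1+mp_x$. Define
$$T_j=\sum_xv_x\,a_j(x)a_j(x)^{\!\top},\qquad V_j=\sum_xv_x^2\,a_j(x)a_j(x)^{\!\top},\qquad G=I+m\Gamma.$$
We have
$$\Sigma_j=\sum_{\{x,x'\}}p_xp_{x'}\big(\mathbf c_j(x)-\mathbf c_j(x')\big)\big(\mathbf c_j(x)-\mathbf c_j(x')\big)^{\!\top}.\tag{S2}$$
Since $p_{x_0}\ge1/|\mathcal X|$, it follows that $\Sigma_j\asymp\sum_xp_xa_j(x)a_j(x)^\top$, and hence $T_j\asymp I+m\Sigma_j$. By the Cauchy–Binet formula,
$$\det T_j\asymp\max_J\prod_{x\in J}v_x\asymp\sqrt{\det V_j},\tag{S3}$$
where $J$ ranges over the sets for which $\{a_j(x)\}_{x\in J}$ is a basis.

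For a $d_0\times d_0$ matrix $M\succeq cI$, define the ellipsoid
$$\mathcal B(M)=\{u\in\mathbb R^{d_1}:u^\top(V_1^{-1}+\Pi^\top M^{-1}\Pi)u\le1\}.$$
Since $\Pi V_1\Pi^\top=V_0$, Sylvester's determinant identity and (S3) give
$$\operatorname{vol}\mathcal B(M)\asymp\det T_1\sqrt{\frac{\det M}{\det(V_0+M)}}.\tag{S4}$$
The ellipsoid contains a ball of fixed radius. So for $r\ge1$, the set $r\mathcal B(M)$ contains at most $Cr^{d_1}\operatorname{vol}\mathcal B(M)$ integer points.

**Lemma 1.** *The following hold uniformly in $\theta$.*

*(a) The map $\mu\mapsto P_{j,\mu}$ is Lipschitz on $\overline{\mathtt M}_j$.*

*(b) $|p_x\Sigma_1^{-1}a_1(x)|\le C$ for all $x$.*

*(c) If $|\Sigma_1^{-1}u|\le c$, then $\mu+u=\mathbb E_{\theta'}[\mathbf c_1]$ for some $\theta'$ with $|\theta'-\theta|\le1$.*

*Proof.* We use a theorem due independently to Dikin, Stewart [13] and Todd. For a fixed matrix $B$ of full row rank, $(B\Delta B^\top)^{-1}B\Delta$ is bounded over all positive diagonal matrices $\Delta$. Applied to (S2), it gives
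$$\big|p_xp_{x'}\Sigma_j^{-1}\big(\mathbf c_j(x)-\mathbf c_j(x')\big)\big|\le C.\tag{S5}$$
Taking $x'=x_0$ proves (b). Summing over $x'$ bounds $p_x\Sigma_j^{-1}(\mathbf c_j(x)-\mathbb E[\mathbf c_j])$. Within model $j$ this is the gradient of $p_x$ with respect to the mean, which proves (a).

For (c), consider the map $\zeta\mapsto-\Sigma_1(\theta)^{-1}[\mu(\theta+\zeta)-\mu(\theta)]$, whose Jacobian is $\Sigma_1(\theta)^{-1}\Sigma_1(\theta+\zeta)$. For $|\zeta|\le1$, the weights in (S2) change by factors $1+O(|\zeta|)$. By (S5), the Jacobian is therefore within $1/2$ of the identity on a ball of fixed radius. By the contraction principle, the image of that ball contains the ball of half the radius. ∎

**Lemma 2.** *Let $q$ be a distribution on $\mathcal X$ with $1+mq_x\ge cv_x$ for all $x$. Under i.i.d. sampling from $q$, every value of $s_j$ has probability at most $C(\det T_j)^{-1/2}$.*

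*Proof.* The counts of the configurations are independent Poisson variables with means $mq_x$, conditioned on having sum $m$. The conditioning event has probability at least $cm^{-1/2}$.

Let $J$ attain the maximum in (S3). Given the counts outside $J\cup\{x_0\}$, the sum and the value of $s_j$ determine the remaining counts. A Poisson variable with mean $\alpha$ has no atom larger than $C(1+\alpha)^{-1/2}$. The probability is therefore at most $C\sqrt m\prod_{x\in J\cup\{x_0\}}v_x^{-1/2}$, and $v_{x_0}\asymp m$. ∎

Say that a realizable $s_1$ *matches* $\theta$ if $\Pi s_1/m\in K'$ and $1+mP_{1,s_1/m}(x)$ is within a factor $4$ of $v_x$ for every $x$.

**Lemma 3.** *Suppose that $\nu\in K'$.*

*(a) $\Sigma_0\preceq C\Gamma$, and $D(\nu'\Vert\nu)\le C(\nu'-\nu)^\top\Gamma^{-1}(\nu'-\nu)$ for all $\nu'\in\overline{\mathtt M}_0$.*

*(b) If $s_1$ matches $\theta$, then $A_0(\Pi s_1)\ge c(\det G)^{-1/2}$.*

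*(c) If $s_1,s_1'$ match $\theta$, then $s=\Pi s_1$ and $s'=\Pi s_1'$ satisfy $(s-s')^\top G^{-1}(s-s')\le CmH^2(s/m,s'/m)$.*

*Proof in Setting I.* On $K'$ the null probabilities are bounded below, so $\Gamma\asymp I$ and $G\asymp mI$. Part (a) follows from $D\le\chi^2$ and Lemma 1(a). Part (c) follows from $|\nu'-\nu''|\le CH(\nu',\nu'')$.

For (b), let $s=\Pi s_1$. The integer vectors $(n_x)$ with $\sum_xn_x=m$ and $\sum_xn_x\mathbf c_0(x)=s$ form a coset of a fixed lattice of rank $r=|\mathcal X|-1-d_0$. The affine span of this coset contains $mP_{0,s/m}$, so at least $cm^{r/2}$ of its points lie within $\sqrt m$ of $mP_{0,s/m}$. By Stirling's formula, each has multinomial probability at least $cm^{-(|\mathcal X|-1)/2}$. Thus $A_0(s)\ge cm^{-d_0/2}$.

*Proof in Setting F.* Now $\Gamma$ is diagonal, with $\Gamma_{ii}=\nu_i(n_i-\nu_i)/n_i$. A variable in $[0,n_i]$ with mean $\nu_i$ has variance at most $n_i\Gamma_{ii}$, and $\Sigma_0\preceq d_0\operatorname{diag}\Sigma_0$. Together with $D\le\chi^2$ for each bit, this gives (a).

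If $s_1$ matches $\theta$, let $k_i$ be the $i$th coordinate of $\Pi s_1$. Then
$$G_{ii}\asymp\min\Big\{\sum_{x:\,c_{0i}(x)>0}v_x,\ \sum_{x:\,c_{0i}(x)<n_i}v_x\Big\}\asymp1+\min\{k_i,\,mn_i-k_i\}.\tag{S6}$$
Stirling's formula for each binomial factor of $A_0$ now gives (b).

Finally, let $\alpha,\beta$ be the success probabilities of a bit in group $i$ under $P_{0,s/m}$ and $P_{0,s'/m}$. Marginalization does not increase $H$, so both $(\sqrt\alpha-\sqrt\beta)^2$ and $(\sqrt{1-\alpha}-\sqrt{1-\beta})^2$ are at most $H^2$. Hence $(\alpha-\beta)^2\le2H^2\min\{\alpha+\beta,2-\alpha-\beta\}$. With (S6), this gives (c). ∎

Define
$$F_{\rm mic}(\theta)=\frac12\log\frac{\det T_1\det G}{\det V_0},\qquad F_{\rm can}(\theta)=\frac12\log\frac{\det T_1\det G}{\det(V_0+G)}.$$

**Lemma 4.** *Suppose that $\nu\in K'$. There is an admissible energy $h$ with*
$$v_x\asymp m^{(1-h(x))_+}\quad\text{for all }x.\tag{S7}$$
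*For any such $h$, we have $F_\bullet(\theta)=\lambda_\bullet(h)\log m+O(1)$, uniformly in $\theta$.*

*Proof.* The energy with $\eta=\theta/\log m$ satisfies $p_x\asymp m^{-h(x)}$. This proves existence in Setting F.

In Setting I, let $U=\{x:p_x\ge\epsilon\}$ for a small fixed $\epsilon$. Since $\nu\in K'$, the set $\mathbf c_0(U)$ lies in no proper face. On $U$ the energy is at most $C/\log m$. Hoffman's bound [14] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. Apply it to the cone of affine functions of $\mathbf c_1$ that are nonnegative on $\mathcal X$ and vanish on $U$. This gives an admissible energy within $C/\log m$ of the original one, so (S7) still holds.

For a fixed spanning family of vectors $b_e$ and exponents $t_e\ge0$,
$$\log\det\sum_em^{t_e}b_eb_e^\top=\log m\int_0^\infty\dim\operatorname{span}\{b_e:t_e>\sigma\}\,d\sigma+O(1).\tag{S8}$$
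Indeed, Cauchy–Binet reduces the determinant to its largest term, and the greedy algorithm shows that the largest total exponent of a basis equals the integral.

By (S7), $h(x_0)=O(1/\log m)$. So, outside an interval of $\tau$ of that length, the vectors $a_j(x)$ with $x\in U_\tau$ span $L_j(\tau)$.

In both settings there are thresholds $\tau_i\ge0$ such that $\bar L(\tau)$ is spanned by the coordinate vectors with $\tau_i<\tau$, and $G\asymp\operatorname{diag}(m^{(1-\tau_i)_+})$. In Setting I, all $\tau_i$ are zero. In Setting F, $\tau_i$ is the larger of $\min_{c_{0i}>0}h$ and $\min_{c_{0i}<n_i}h$, by (S6).

Apply (S8) to $T_1$ and $G$ with $\sigma=1-\tau$, and to $V_0$ and $V_0+G$ with $\sigma=2-2\tau$. The four coefficients of $\log m$ are
$$\int_0^1\ell_1,\qquad\int_0^1\bar\ell,\qquad2\int_0^1\ell_0,\qquad2\int_0^1\dim\big(L_0(\tau)+\bar L(2\tau-1)\big)d\tau.$$
These combine to give (3) and (4). ∎

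## S2. Proof of Theorem 1: upper bounds

Let $\Lambda=\hat P_1/\hat P_0$. By (2) and (S1), $S_\bullet=\Lambda/Z_\bullet(s_0)$, where
$$Z_{\rm mic}(s)=\frac1{A_0(s)}\sum_{\Pi s_1=s}A_1(s_1),\qquad Z_{\rm can}(s)=\kappa_m\rho(s),\qquad\rho(s)=\int e^{-mD(s/m\Vert\nu')}dw^*(\nu').$$
Jensen's inequality gives $\mathrm{GRO}(\theta)\le\mathbb E_\theta\log(P_\theta/P_{0,\nu})$. Hence, by (S1) and Lemma 3(a),
$$\mathrm{REG}(\theta;S_\bullet)\le\mathbb E_\theta[mD(s_0/m\Vert\nu)]+\mathbb E_\theta\log Z_\bullet(s_0)\le C+\mathbb E_\theta\log Z_\bullet(s_0).\tag{S9}$$

Both $Z_\bullet$ are at most $|\mathcal X|^m$, because $Z_{\rm mic}$ is an average of $\Lambda$ and $Z_{\rm can}\le\kappa_m$. By Chebyshev's inequality, $s_0$ is regular with probability $1-O(1/m)$. It therefore suffices to prove that $Z_\bullet(s)\le(\log m)^Cm^{\lambda_\bullet}$ for regular $s$.

Sort the values $s_1$ occurring in the sums below by the vector $\big(\lfloor\log_2(1+mP_{1,s_1/m}(x))\rfloor\big)_{x}$. There are at most $(\log m)^C$ classes. For each class, choose $\theta$ with $P_\theta$ within $1/m$ of $P_{1,s_1/m}$ for one member $s_1$. Then $\nu\in K'$ and every member matches $\theta$.

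Lemma 2 gives $A_1(s_1)\le C(\det T_1)^{-1/2}$ on the class. The difference of two members has the form $u=\sum_x\beta_xa_1(x)$ with $|\beta_x|\le4v_x$, so $u^\top V_1^{-1}u\le C$.

*Microcanonical test.* Members with $\Pi s_1=s$ have their differences in $C\mathcal B(I)$. By (S4), there are at most $C\det T_1/\sqrt{\det V_0}$ of them. By Lemma 3(b), the class contributes at most $Ce^{F_{\rm mic}(\theta)}$ to $Z_{\rm mic}(s)$. By Lemma 4, this is at most $Cm^{\lambda_{\rm mic}}$.

*Canonical test.* The e-variable property of $S_{\rm can}$ reads
$$\sum_{s'}\frac{W(s')}{\rho(s')}\,e^{-mD(s'/m\Vert\nu')}\le1\qquad\text{for all }\nu'\in\overline{\mathtt M}_0.$$
Taking $\nu'=s'/m$ shows that $W(s')\le\rho(s')$. The left side has $w^*$-average one, so equality holds $w^*$-almost everywhere. Multiplying by $e^{-mD(s/m\Vert\nu')}$ and integrating, we obtain
$$\rho(s)=\sum_{s'}\frac{W(s')}{\rho(s')}\int e^{-mD(s/m\Vert\nu')-mD(s'/m\Vert\nu')}dw^*(\nu')\le\sum_{s'}\min\Big\{W(s'),\,e^{-mH^2(s/m,s'/m)/2}\Big\}.$$
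The last step uses $H^2\le D$ and the triangle inequality for $H$. There are at most $Cm^{d_0}$ values $s'$, and $\kappa_m=\sum_{s_1}A_1(s_1)\le Cm^{d_1}$. Therefore
$$Z_{\rm can}(s)\le C+\sum_{s_1:\ mH^2(s/m,\Pi s_1/m)\le4d_1\log m}A_1(s_1).$$
By Lemma 3(c), the members of one class in this sum have their differences in $C\sqrt{\log m}\,\mathcal B(G)$. By (S4), the class contributes at most $C(\log m)^{d_1/2}e^{F_{\rm can}(\theta)}$. Lemma 4 completes the proof. ∎

## S3. Proof of Theorem 1: lower bounds

Fix a ground state and a weak ordering of the numbers $h(x)$, $(1+h(x))/2$ and $1$. This defines a closed rational polyhedron of vectors $\eta$, on which (3) and (4) are bounded affine functions with rational coefficients. Admissibility adds only equations of the form $h|_U=0$, for finitely many choices of $U$. Hence the suprema are attained and rational.

Let $h$, with vector $\eta$, attain $\lambda_\bullet$. We follow the mutual-information method of universal coding [5], with a prior concentrated near $\eta\log m$.

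*Center of the prior.* By convexity, $\mathtt M_1$ contains a ball of radius $c/m$ within distance $C/m$ of the mean of $P_{\eta\log m}$. The values of $\mathbf c_1$ span finitely many proper affine subspaces. Comparing volumes, the ball contains a point $\mu^*$ at distance at least $c'/m$ from all of them.

Let $\theta^*$ have mean $\mu^*$, put $\nu^*=\Pi\mu^*$, and evaluate all quantities of section S1 at $\theta^*$. For small $c''$, the configurations with $p_x\ge c''/m$ have affinely spanning values of $\mathbf c_1$. Otherwise $\mu^*$ would be too close to one of the subspaces. Hence $m\Sigma_1\succeq cI$.

By Lemma 1(a), (S7) holds at $\theta^*$. In Setting I, $\nu^*$ converges to the barycenter of the ground states, which is interior to $K$. Lemma 3(a) gives $G\asymp m\Gamma$ and $T_0\preceq CG$.

*The prior.* Put $M=G$ for the canonical test and $M=T_0$ for the microcanonical test. Let $u$ be uniform on $\mathcal B(M)$, and let $\theta$ have mean $\mu=\mu^*+\epsilon u/m$, for a small fixed $\epsilon$.

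Every $u\in\mathcal B(M)$ can be written as $\sum_x\beta_xv_xa_1(x)$ with $|\beta_x|\le1$. By Lemma 1(b) and $m\Sigma_1\succeq cI$, we get $|(m\Sigma_1)^{-1}u|\le C$. Lemma 1(c) shows that $\theta$ exists and that $|\theta-\theta^*|\le1$. Consequently $\operatorname{Cov}_\theta(s_j)\preceq CT_j$. Since $|\Pi u|\le C\sqrt m$, we also have $\theta\in\Theta$.

Let $Q$ be the resulting marginal law of $y$. Since $(\Pi u)(\Pi u)^\top\preceq M$,
$$\mathbb E_Q\big[(s_0-m\nu^*)(s_0-m\nu^*)^\top\big]\preceq CM.\tag{S10}$$

Let $\mathcal I$ be the mutual information between $\theta$ and $y$. The vector $m\mu-s_1$ has second moment at most $CT_1$, and Gaussians maximize entropy for a given second moment. By (S4),
$$\mathcal I\ge\log\operatorname{vol}\mathcal B(M)-\tfrac12\log\det T_1-C\ge\frac12\log\frac{\det T_1\det M}{\det(V_0+M)}-C.\tag{S11}$$

The ratio $P_\theta/\hat P_0$ is a canonical e-variable [15]. Hence (S1), Lemma 3(a) and (S10) show that the prior average of $\mathrm{GRO}(\theta)$ is at least
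$$\mathbb E\Big[\log\frac{P_\theta(y)}{P_{0,\nu^*}(y)}\Big]-\mathbb E_Q[mD(s_0/m\Vert\nu^*)]\ \ge\ \mathcal I+D_{\rm KL}(Q\Vert P_{0,\nu^*})-C.\tag{S12}$$

*Canonical test.* Every $E\in\mathcal E_{\rm can}$ satisfies $\mathbb E_Q\log E\le D_{\rm KL}(Q\Vert P_{0,\nu^*})$. By (S11) and (S12), its average regret is at least $F_{\rm can}(\theta^*)-C$.

*Microcanonical test.* Let $q$ and $q^*$ be the laws of $s_0$ under $Q$ and $P_{0,\nu^*}$. If $E\in\mathcal E_{\rm mic}$, then $E\,q(s_0)/q^*(s_0)$ has expectation at most one under $P_{0,\nu^*}$. Therefore
$$\mathbb E_Q\log E\le D_{\rm KL}(Q\Vert P_{0,\nu^*})-D_{\rm KL}(q\Vert q^*).$$
Add to $s_0$ an independent uniform variable on the unit cube. The Gaussian bound and (S10) then show that $q$ has entropy at most $\frac12\log\det T_0+C$. Lemma 2, applied at the parameter of $P_{0,\nu^*}$, gives $\max q^*\le C(\det G)^{-1/2}$. Hence
$$D_{\rm KL}(q\Vert q^*)\ge\tfrac12\log(\det G/\det T_0)-C.$$
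Combining this with (S11), (S12) and $T_0\preceq V_0$, the average regret of $E$ is at least $F_{\rm mic}(\theta^*)-C$.

In both cases Lemma 4 gives $R_\bullet(m)\ge\lambda_\bullet\log m-C$. ∎

## S4. Proof of Theorem 2 and computation of the examples

*Part 1.* The energy $h=0$ gives $\lambda_{\rm can}\ge\lambda_0$. The integrand of (4) is at most that of (3), so $\lambda_{\rm can}\le\lambda_{\rm mic}$.

Since $L_0=\Pi L_1$, we have $\frac12(\ell_1-\ell_0)\le\lambda_0$. Put $g=\frac12\ell_1-\ell_0$, so that $g\le\lambda_0$. For $\tau>1/2$, bound the last dimension in (4) from below by $\frac12\ell_0(\tau)+\frac12\bar\ell(2\tau-1)$. We obtain
$$\lambda_{\rm mic}(h)=\int_0^1g+\frac12\int_0^1\bar\ell,\qquad\lambda_{\rm can}(h)\le\int_0^{1/2}g+\frac{\lambda_0}2+\frac14\int_0^1\bar\ell.\tag{S13}$$
The upper bounds follow from $\bar\ell\le d_0$.

*Part 2.* If $\lambda_{\rm mic}=\lambda_0$, Part 1 gives equality. Conversely, suppose that $\lambda_{\rm can}=\lambda_{\rm mic}$, and let $h$ attain $\lambda_{\rm can}$. Then $\lambda_{\rm can}(h)=\lambda_{\rm mic}(h)=\lambda_{\rm mic}$, which forces $\bar L(2\tau-1)\subseteq L_0(\tau)$ for almost every $\tau\in(0,1)$.

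All the subspaces are constant on some interval $(1-2\epsilon,1)$. On $(1-\epsilon,1)$ we therefore have $\bar L=L_0$, and the integrand of (3) is $\frac12(\ell_1-\ell_0)\le\lambda_0$. The integral over $(0,1-\epsilon)$ equals $(1-\epsilon)\lambda_{\rm mic}(h/(1-\epsilon))$, and this rescaled energy is admissible. Thus
$$\lambda_{\rm mic}\le(1-\epsilon)\lambda_{\rm mic}+\epsilon\lambda_0,$$
so $\lambda_{\rm mic}=\lambda_0$.

*Part 3.* In Setting I, $\bar L(\tau)=\mathbb R^{d_0}$ for all $\tau>0$. For $\tau>1/2$, the integrand of (4) is then $\frac12(\ell_1-d_0)\le\lambda_0$. The integral over $(0,\frac12)$ equals $\frac12\lambda_{\rm mic}(2h)$. This proves (5).

If the alternative is saturated, then $\ell_1=|U_\tau|-1$, so the right side of (6) bounds the integrand of (3). Moreover, every function with minimum zero is an energy. For a maximizing $U$, the energy $\mathbf 1_{\mathcal X\setminus U}$ attains (6), and $\frac12\mathbf 1_{\mathcal X\setminus U}$ gives equality in (5). ∎

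*Stratified tables.* Every energy is a sum of single-bit terms. If $U_\tau$ has two elements, it thus contains a ground state and a single-bit flip of it, so $\ell_0\ge1$. Since $\ell_1\le\ell_0+1$, we get $g\le0$ at every level. Now (S13) gives $\lambda_{\rm mic}\le N/2$ and $\lambda_{\rm can}\le(N+1)/4$. The energies of Examples A and B are admissible in both settings and attain these bounds.

*Curie–Weiss coupling.* Here $\mathbf c_0(x)=x\in\{0,1\}^N$ and $\mathbf c'=\sum_{i<j}x_ix_j$. With $k=\sum_ix_i$, the function $h=k(N-k)/(N-1)$ is an energy, admissible in both settings. Its ground states are the two aligned configurations, for which $\ell_0=\ell_1=1$ and $\bar\ell=N$. The configurations with $h\le1$ span all $d_1$ directions. Hence $\lambda_{\rm mic}(h)=(N-1)/2$ and $\lambda_{\rm can}(h/2)=N/4$.

Now take any energy. If $U_\tau$ is a single configuration, then $g=\bar\ell=0$. Otherwise $g\le-\frac12$: either $|U_\tau|=2$ and $\ell_0=\ell_1=1$, or $\ell_0\ge2$ and $\ell_1\le\ell_0+1$. Let the first case hold for $\tau<\tau_0$ and the second for $\tau_0<\tau<1$. Then (S13) gives $\lambda_{\rm mic}(h)\le(N-1)/2$ and
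$$\lambda_{\rm can}(h)\le-\tfrac12\big(\tfrac12-\tau_0\big)+\tfrac14+\tfrac N4(1-\tau_0)\le\tfrac N4.$$

*$N$-body interaction.* The alternative is saturated and $d_0=2^N-2$. The only affine relation among the values of $\mathbf c_0$ is given by parity, so every proper subset is affinely independent.

A set $U$ is mapped into no proper face exactly when some distribution on $U$ has the same mean as a strictly positive distribution. The two must differ by a multiple of the parity function, so this happens exactly when $U$ contains a whole parity class. The maximum in (6) is attained at $|U|=2^{N-1}$ and equals $2^{N-2}-\frac12$. Equality in (5) gives $\lambda_{\rm can}=2^{N-3}$.

*Reciprocity.* The in- and out-degrees give $d_0=2N-1$ independent constraints. Let $h$ count the pairs of nodes that are not joined by exactly one link. This is an affine function of the numbers of links and of reciprocated pairs. Its ground states are the tournaments, whose mean degrees are those of the uniform distribution. For them, $\ell_0=\ell_1=N-1$ and $\bar\ell=2N-1$. Adding or deleting one link spans all $d_1$ directions. Hence $\lambda_{\rm mic}(h)=N/2$ and $\lambda_{\rm can}(h/2)=(N+1)/4$.

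## S5. Proof of Theorem 3

Put $A(i)=\binom mi(i/m)^i(1-i/m)^{m-i}$. Stirling's bounds give
$$A(i)\le\min\Big\{1,\sqrt{\tfrac{m}{2\pi i(m-i)}}\Big\}.$$
They also give $1/A_0(s)\le C\sqrt m$ for each $k$, and $1/A_0(s)\le(1+o(1))\sqrt{\pi m}$ for $k=2$, uniformly in $s$.

We have $Z_{\rm mic}=A^{*k}/A_0$, where $A^{*k}$ is the $k$-fold convolution. By Young's inequality, $\|A^{*k}\|_\infty\le\|A\|_{k/(k-1)}^k$. This is $O(m^{k/2-1})$ for $k\ge3$ and $O(\log m)$ for $k=2$.

By (S9), the regret of $S_{\rm mic}$ is thus at most $\frac{k-1}2\log m+C$ for $k\ge3$, and at most $\frac12\log m+\log\log m+C$ for $k=2$. For $k\ge3$, Theorems 1 and 2 supply the matching lower bound. It remains to prove the expansion for $k=2$. Write $t=\log m$.

*Upper bound on $R_{\rm mic}$.* Let $i,j$ be the numbers of ones in the two groups. Put $u=\min\{i,m-i\}$, $v=\min\{j,m-j\}$ and $r=\min\{u,v\}$. Call a table *critical* if $i$ and $j$ lie on opposite sides of $m/2$ and $t^2\le u,v\le m/t$. Define the weight
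$$\omega=\begin{cases}e^2&\text{if the table is not critical},\\ 1/t&\text{if it is critical and }|u-v|\le\sqrt r/t,\\ 1&\text{otherwise.}\end{cases}$$

We bound $\sum_{i+j=s}\omega A(i)A(j)$. On the line $i+j=s$, each value of $r$ occurs at most four times, and $A(i)A(j)\le C[(1+u)(1+v)]^{-1/2}$. Uniformly in $s$, the contributions are as follows.

- Tables with $r<t^2$ or $\max\{u,v\}>m/t$ contribute $O(\log t)$.
- Tables with $i,j$ on the same side of $m/2$ have $u+v$ fixed, and contribute $O(1)$.
- Tables with weight $1/t$ contribute $O(1)$, since the whole unweighted sum is $O(t)$.
- Tables with weight $1$ have $|u-v|=|s-m|=:z\ge1$ and $r\le\min\{m,z^2t^2\}$, and each such $r$ occurs at most twice.

The last group contributes at most
$$\frac{1+o(1)}\pi\sum_{1\le r\le\min\{m,z^2t^2\}}\frac1{\sqrt{r(r+z)}}\le\frac{1+o(1)}\pi\Big(2+\log\min\Big\{\frac mz,\,zt^2\Big\}\Big)\le(1+o(1))\frac t{2\pi}.$$
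Hence $E=\omega\Lambda/Z$ is a microcanonical e-variable for a constant $Z=(1+o(1))\,t\sqrt m/(2\sqrt\pi)$. As in (S9),
$$\mathrm{REG}(\theta;E)\le\log Z+\Delta_0-\Delta_1-\mathbb E_\theta\log\omega,$$
where $\Delta_1=\mathbb E_\theta\log(\hat P_1/P_\theta)\ge0$ and $\Delta_0=\mathbb E_\theta\log(\hat P_0/P_{0,\nu})\le\Sigma_0/\Gamma\le1$.

Given $j$, at most $3\sqrt v/t$ values of $i$ have weight $1/t$, and each has probability at most $A(i)\le C/\sqrt v$. Thus $P_\theta(\omega=1/t)\le C/t$, and uniformly in $\theta$,
$$-\mathbb E_\theta\log\omega=-2P_\theta(\text{not critical})+o(1).$$

Take any sequence of parameters, and pass to a subsequence along which $(p_1,p_2)$ and $P_\theta(\text{critical})$ converge. There are two cases.

- If this probability tends to zero, then $\Delta_0-\Delta_1-\mathbb E_\theta\log\omega\le1-2+o(1)$.
- Otherwise $(p_1,p_2)$ tends to $(1,0)$ or $(0,1)$, while $mp_1(1-p_1)$ and $mp_2(1-p_2)$ tend to infinity. Then $\Delta_0\to0$, and $\liminf\Delta_1\ge1$ by the central limit theorem and Fatou's lemma.

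In both cases the regret is at most $\log Z-1+o(1)$, which is the claimed value.

*Lower bound on $R_{\rm can}$.* Let $\alpha$ have density proportional to $1/\alpha$ on $[t^2\sqrt m,\,m/4]$. Independently, let $z$ have density proportional to $e^{-z^2/m}$ on $|z|\le t\sqrt m$. The normalizing constants are $(1+o(1))t/2$ and $(1+o(1))\sqrt{\pi m}$. Put $\beta=\alpha+z$, so that $\beta/\alpha\to1$ uniformly. Set $(p_1,p_2)=(1-\alpha/m,\beta/m)$, and exchange the two groups with probability $1/2$.

For this model the GRO e-variable against $\theta$ is $P_\theta/P_{0,\nu}$ [16, Theorem 1]. If $P_{\rm u}$ denotes the uniform distribution on samples, it follows that
$$\mathrm{GRO}(\theta)=\mathbb E_\theta\log(P_\theta/P_{\rm u})-z^2/m+o(1),$$
uniformly over the prior. Since $P_{\rm u}$ belongs to the null, the argument of section S3 gives $R_{\rm can}\ge\mathcal I-\mathbb E[z^2/m]-o(1)$.

The data reveal whether the groups were exchanged, with error probability $o(1)$. This contributes $\log2-o(1)$ to $\mathcal I$.

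Given the exchange, let $n_\alpha$ and $n_\beta$ be the binomial counts with means $\alpha$ and $\beta$. Estimate $\xi=(2\sqrt\alpha,2\sqrt\beta)$ by $(2\sqrt{n_\alpha},2\sqrt{n_\beta})$. Each coordinate has mean squared error at most $1+o(1)$, uniformly. Indeed,
$$(2\sqrt{n_\alpha}-2\sqrt\alpha)^2=\frac{(n_\alpha-\alpha)^2}\alpha\cdot\frac4{(1+\sqrt{n_\alpha/\alpha})^2}.$$
The first factor has mean at most one and bounded second moment. The second is bounded and tends to one in probability. So the conditional differential entropy of $\xi$ is at most $\log(2\pi e)+o(1)$.

By a change of variables, the differential entropy of $\xi$ itself is
$$\Big(\log\frac t2+\mathbb E\log\alpha\Big)+\Big(\log\sqrt{\pi m}+\mathbb E\frac{z^2}m\Big)-\frac12\mathbb E\log(\alpha\beta)+o(1).$$
Collecting terms,
$$R_{\rm can}(m)\ge\log2+\log\frac t2+\log\sqrt{\pi m}-\log(2\pi e)-o(1)=\log\frac{\sqrt m\,\log m}{2e\sqrt\pi}-o(1).$$
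Since $R_{\rm can}\le R_{\rm mic}$, the theorem follows. ∎

*Beta priors.* For $\gamma=1/2$, Stirling's formula shows that the Bayesian marginal likelihood is within a constant factor of $\bar P_1$ on every sample. The corresponding microcanonical e-variables are therefore within a constant factor of each other.

For general $\gamma$, let $b(i)$ be the beta-binomial law of one group. It is symmetric, and $b(0)$ is of order $m^{-\gamma}$. As $(p_1,p_2)\to(1,0)$, the regret tends to
$$\log\frac{4^m}{\binom{2m}m}+\log\frac{\sum_ib(i)^2}{b(0)^2}\ \ge\ \Big(2\gamma-\frac12\Big)\log m-O(1),$$
where we used $\sum_ib(i)^2\ge1/(m+1)$.
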